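# A First-Order Proof That Multi-Objective SVGD Concentrates on the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tong and Liu (NeurIPS 2021) showed that multi-objective Stein variational gradient descent (MOO-SVGD) concentrates on the Pareto set, both at equilibrium and at rate $O(1/t)$ along the flow. Their proof differentiates the squared norm of the multiple gradient. We give a simpler proof that follows objective values instead: two first-order inequalities are added and integrated against the kernel. It needs no Hessian computation, dispenses with both regularity hypotheses on the multiple gradient, and gives a smaller constant than the original argument. An explicit equilibrium shows that the constants printed in the original theorem are incorrect, so we prove the theorem with the missing factors restored.

## 1 Introduction

A method for multi-objective optimization should return points that are both spread out and nearly Pareto optimal. MOO-SVGD [6] pursues the first goal with the repulsive force of SVGD [5], and the second with the multiple gradient descent (MGD) direction $g^*$ [3, 4]. Its main guarantee, Theorem 3.2 of [6], says that repulsion does not spoil optimality: a kernel average of $\|g^*\|^2$ is small at equilibrium, and a corresponding bound is reached in finite time.

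The proof in [6], the only one we know, uses $\|g^*\|^2$ as a Lyapunov function. It needs a lemma that controls the gradient of this function through the Hessians of the objectives. It then compares the values of $g^*$ at neighboring points. For these two steps, $\|g^*\|^2$ is assumed to be $C^1$ and $g^*$ to be Lipschitz.

In this note we avoid both steps. Every weighted objective already decreases along $-g^*$, so we measure progress by objective values. The comparison between neighboring points then falls on the gradient of an objective, which is Lipschitz. The repulsive force contributes a difference of function values, which cancels because the kernel is symmetric.

## 2 Background

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be the objectives. For $\lambda$ in the probability simplex $\mathcal S$, write $f_\lambda=\sum_i\lambda_if_i$.

**Assumption 1.** *Each $f_i$ is $C^2$ and $c_1I\preceq\nabla^2f_i\preceq c_2I$, where $0<c_1\le c_2<\infty$.*

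Thus every $f_\lambda$ is $c_1$-strongly convex and has a $c_2$-Lipschitz gradient. The bounds on third derivatives assumed in [6] are not needed.

**Multiple Gradient Descent** The vector $g^*(x)$ is the point of least norm in the convex set $\{\nabla f_\lambda(x):\lambda\in\mathcal S\}$. It is continuous in $x$ [4], and under Assumption 1 it vanishes exactly on the Pareto set. The optimality condition for a point of least norm reads

$$\nabla f_\lambda(x)^\top g^*(x)\ge\|g^*(x)\|^2\qquad\text{for all }\lambda\in\mathcal S.\tag{1}$$

**MOO-SVGD** Fix a temperature $\alpha>0$, a bandwidth $\sigma>0$ and a truncation level $m_d>0$. Put $r=m_d\sigma$ and $\beta=\alpha/\sigma^2$. The truncated Gaussian kernel is

$$k(x,y)=K(x-y),\qquad K(z)=(2\pi\sigma^2)^{-d/2}e^{-\|z\|^2/(2\sigma^2)}\,1_{\|z\|\le r}.$$

With the convention $\nabla_yk=\sigma^{-2}(x-y)k$ of [6], the particle density follows

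$$\partial_t\rho_t=\nabla\cdot(\phi_{\rho_t}\rho_t),\qquad \phi_\rho(x)=\int v(x,y)k(x,y)\rho(y)\,dy,\qquad v(x,y)=g^*(y)+\beta(y-x).$$

We write

$$\langle\psi\rangle_\rho=\iint\psi(x,y)k(x,y)\rho(x)\rho(y)\,dx\,dy,\qquad D_\rho(V)=\langle\nabla V(x)^\top v(x,y)\rangle_\rho .$$

Exchanging $x$ and $y$ in $\psi$ does not change $\langle\psi\rangle_\rho$. A *solution* is a measurable family of probability densities satisfying the weak form

$$\mathbb E_{\rho_0}V-\mathbb E_{\rho_t}V=\int_0^tD_{\rho_s}(V)\,ds\tag{2}$$

for all $t>0$ and $V\in C_c^\infty$. An *equilibrium* is a constant solution.

**Kernel Averages** The theorem concerns the quantities

$$A_\rho=\langle\|g^*(x)\|^2\rangle_\rho,\qquad B_\rho=\langle g^*(x)^\top g^*(y)\rangle_\rho,\qquad Z_\rho=\langle1\rangle_\rho.$$

In [6], $B_\rho$ and $Z_\rho$ are denoted $\|g^*_{[\rho]}\|_{\mathcal H}^2$ and $\|1_{[\rho]}\|_{\mathcal H}^2$. Symmetry and $2a^\top b\le\|a\|^2+\|b\|^2$ give $B_\rho\le A_\rho$.

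## 3 Concentration on the Pareto Set

We first fix the statement to be proved (Section 3.1) and then give the main result (Section 3.2). The proofs are in the Appendix.

### 3.1 The Statement and Its Constants

Assuming also that $\|g^*\|^2$ is $C^1$ and that $g^*$ is $L$-Lipschitz, [6, Theorem 3.2] makes two claims of the following form.

**Claim 1.** Every equilibrium $\rho^*$ satisfies $B_{\rho^*}\le A_{\rho^*}\le\Gamma Z_{\rho^*}$.

**Claim 2.** For every solution and every $t>0$, some $s\in[0,t]$ satisfies

$$B_{\rho_s}\le\Gamma Z_{\rho_s}+\frac\tau t\,\mathbb E_{\rho_0}\|g^*\|^2.$$

The printed constants are

$$\Gamma=\Gamma_0:=\frac{(L+\beta)^2r^2}{2c_1^2},\qquad\tau=1.$$

These have the wrong scaling. Multiplying $\alpha$ and all the objectives by $\theta>0$ only replaces $\rho_t$ by $\rho_{\theta t}$. So $\Gamma$ should scale as $\theta^2$ and $\tau$ as $1/\theta$, whereas neither printed constant changes.

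**Proposition 3.1.** *With $\Gamma=\Gamma_0$, both claims fail for suitable quadratic objectives and an equilibrium with a continuous, compactly supported density.*

The cause is a few dropped factors. With them restored, the argument of [6] gives

$$\Gamma=2c_2^2\,\Gamma_0,\qquad\tau=1/c_1\tag{3}$$

(see Appendix C). This is the corrected theorem.

### 3.2 Objective Values as a Lyapunov Function

**Theorem 3.2.** *Under Assumption 1 alone, Claims 1 and 2 hold with*

$$\Gamma=c_2(c_2+\beta)r^2=m_d^2\,(c_2^2\sigma^2+c_2\alpha),\qquad\tau=1/c_1.$$

*Moreover, Claim 2 holds with $A_{\rho_s}$ in place of $B_{\rho_s}$.*

This implies the corrected theorem. Indeed, strong convexity gives $\|g^*(x)\|\ge c_1\|x\|-\max_i\|\nabla f_i(0)\|$, so any Lipschitz constant of $g^*$ satisfies $L\ge c_1$. Hence

$$c_2(c_2+\beta)r^2\le(c_2+\beta)^2r^2\le\frac{c_2^2}{c_1^2}(L+\beta)^2r^2=2c_2^2\,\Gamma_0.\tag{4}$$

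The new constant tends to zero whenever $\sigma,\alpha\to0$, while (3) also requires $\alpha/\sigma\to0$. The removed hypotheses can fail even for quadratics. For $f_1=x^2/2$ and $f_2=(x-1)^2$, we have $g^*(x)=\min(x,2x-2)$ on $[1,\infty)$, so $|g^*|^2$ is not differentiable at $2$.

The Lyapunov function is the smallest optimality gap among the weighted objectives:

$$U(x)=\min_{\lambda\in\mathcal S}u_\lambda(x),\qquad u_\lambda=f_\lambda-\min f_\lambda.$$

The minimum is attained because $u_\lambda(x)=\sup_z(f_\lambda(x)-f_\lambda(z))$ is lower semicontinuous in $\lambda$. Its only purpose is to produce the initial term in Claim 2. For Claim 1, the same proof works with the single objective $f_1$ in place of $U$.

The factor $2$ in (3) can also be removed, by a short supplement to the main proof.

**Proposition 3.3.** *Suppose Assumption 1 holds and $g^*$ is $L$-Lipschitz. Then Claim 1 holds with $\Gamma=\frac12c_2(L+\beta)r^2$, and Claim 2 holds with $\Gamma=c_2(\frac38c_2+\beta)r^2$ and $\tau=1/c_1$. In particular, both hold with $\Gamma=c_2^2\,\Gamma_0$ and $\tau=1/c_1$.*

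Thus inserting the scale factors $c_2^2$ and $1/c_1$ is enough to make the printed statement true. Claim 1 holds exactly as printed whenever $c_1^2c_2\le L+\beta$.

## 4 Related Works

**Multi-Objective Sampling** The algorithm, the theorem, and the plan of integrating a pointwise Lyapunov inequality against the kernel are due to Liu, Tong and Liu [6]. What we change is the test function and the treatment of the two forces. Phan et al. [8] and Nguyen et al. [7] study different dynamics, in which the objectives are functionals of the distribution.

**Descent of All Objectives** Inequality (1) is the basic property of the direction studied by Fliege and Svaiter [4] and Désidéri [3]. Attouch and Goudou [1] prove that each objective decreases along the corresponding flow. Svaiter [10] shows that $g^*$ is in general only $1/2$-Hölder, which is a reason to avoid assuming that it is Lipschitz.

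**Merit Functions** By minimax duality, $U$ is the merit function $\sup_z\min_i(f_i(x)-f_i(z))$ of Tanabe, Fukuda and Yamashita [11]. Inequality (8) below, a Polyak–Łojasiewicz inequality, is also theirs; see [12, Theorem 3.2]. Merit functions of this kind are used to measure the convergence of multi-objective flows in [7, 9]. Exchanging the two particles in an interaction integral is a standard device for aggregation equations, as in [2].

## 5 Conclusion, Limits, and Open Questions

The concentration of MOO-SVGD follows from the descent property (1) and the symmetry of the kernel. Like the original theorem, our result concerns a given solution and does not assert existence or uniqueness. We have not treated the decomposition and Langevin theorems of [6]. We do not know whether $\Gamma$ can be taken to be a universal multiple of $(L+\beta)^2r^2$.

## A Proofs

We test (2) with $V=U$ and $V=f_1-\min f_1$. This gives $D_{\rho^*}(V)=0$ at equilibrium and, since $V\ge0$, it gives $\int_0^tD_{\rho_s}(V)\,ds\le\mathbb E_{\rho_0}V$ along a solution. These functions grow quadratically, as does the test function of [6]. The routine cutoff, left implicit there, is written out in Appendix B.

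*Proof of Theorem 3.2.* The function $U$ is locally Lipschitz, hence differentiable almost everywhere. At such a point $x$, choose $\lambda$ with $u_\lambda(x)=U(x)$. Since $u_\lambda\ge U$ everywhere, $\nabla U(x)=\nabla f_\lambda(x)$.

Let $\|y-x\|\le r$. Because $\nabla f_\lambda$ is $c_2$-Lipschitz, inequality (1) at $y$ and the first-order Taylor bound give, respectively,

$$\nabla U(x)^\top g^*(y)\ \ge\ \|g^*(y)\|^2-c_2r\|g^*(y)\|\ \ge\ \tfrac12\|g^*(y)\|^2-\tfrac12c_2^2r^2,\tag{5}$$

$$\nabla U(x)^\top(y-x)\ \ge\ u_\lambda(y)-u_\lambda(x)-\tfrac12c_2r^2\ \ge\ U(y)-U(x)-\tfrac12c_2r^2.\tag{6}$$

Add $\beta$ times (6) to (5) and integrate. By symmetry $\langle U(y)-U(x)\rangle_\rho=0$, so

$$A_\rho-c_2(c_2+\beta)r^2Z_\rho\le2D_\rho(U).\tag{7}$$

At equilibrium the right side is zero, which proves Claim 1.

For Claim 2, we may assume $\mathbb E_{\rho_0}\|g^*\|^2<\infty$. Strong convexity gives $f_\lambda(z)\ge f_\lambda(x)-\|\nabla f_\lambda(x)\|^2/(2c_1)$ for all $z$, and therefore

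$$U(x)\le\min_\lambda\frac{\|\nabla f_\lambda(x)\|^2}{2c_1}=\frac{\|g^*(x)\|^2}{2c_1}.\tag{8}$$

Along a solution, the average of the left side of (7) over $[0,t]$ is thus at most

$$\frac2t\,\mathbb E_{\rho_0}U\le\frac1{c_1t}\,\mathbb E_{\rho_0}\|g^*\|^2.$$

At some time $s$ it is no larger than its average. $\square$

*Proof of Proposition 3.3.* Write $h=y-x$ and $w=g^*(y)-g^*(x)$.

**Claim 1.** Let $p=\nabla f_1$. Exchanging $x$ and $y$, and then using (1), gives

$$\begin{aligned}
0=2D_{\rho^*}(f_1)&=\big\langle p(x)^\top g^*(x)+p(y)^\top g^*(y)-(p(y)-p(x))^\top(w+\beta h)\big\rangle_{\rho^*}\\
&\ge2A_{\rho^*}-c_2(L+\beta)r^2Z_{\rho^*}.
\end{aligned}$$

**Claim 2.** Since $0\preceq\nabla^2f_\lambda\preceq c_2I$, the vector $\nabla f_\lambda(x)$ is within $\frac12c_2r$ of $\nabla f_\lambda(y)-\frac12c_2h$ when $\|h\|\le r$. So (5) can be replaced by

$$\begin{aligned}
2\nabla U(x)^\top g^*(y)&\ge2\|g^*(y)\|^2-c_2h^\top g^*(y)-c_2r\|g^*(y)\|\\
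&\ge\|g^*(y)\|^2-c_2h^\top g^*(y)-\tfrac14c_2^2r^2.
\end{aligned}$$

By symmetry,

$$\big\langle\|g^*(y)\|^2-c_2h^\top g^*(y)\big\rangle_\rho=B_\rho+\tfrac12\big\langle\|w\|^2-c_2h^\top w\big\rangle_\rho\ge B_\rho-\tfrac18c_2^2r^2Z_\rho.$$

Together with (6), this gives $B_\rho-c_2(\frac38c_2+\beta)r^2Z_\rho\le2D_\rho(U)$. Average over time as before.

Finally, the first constant is at most $c_2^2\Gamma_0$ because $c_2L\ge c_1^2$. The second is at most $\frac12(c_2+\beta)^2r^2$, which is at most $c_2^2\Gamma_0$ by (4). $\square$

## B Test Functions of Quadratic Growth

Let $V$ be $U$ or $f_1-\min f_1$, and put $C=\max_i\|\nabla f_i(0)\|$. Uniformly in $\lambda$,

$$c_1\|x\|-C\le\|\nabla f_\lambda(x)\|\le c_2\|x\|+C,\qquad u_\lambda(x)\ge f_\lambda(x)-f_\lambda(0)\ge\tfrac12c_1\|x\|^2-C\|x\|.$$

Hence $V$ is locally Lipschitz, grows at most quadratically, and tends to infinity. The pointwise inequality (5) holds for either choice of $V$. So there is a constant $C'\ge0$ such that, for almost every $x$ and all $\|y-x\|\le r$,

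$$\nabla V(x)^\top v(x,y)\ge\tfrac12\|g^*(y)\|^2-\tfrac12c_2^2r^2-\beta r(c_2\|x\|+C)\ge\tfrac14c_1^2\|x\|^2-C'.\tag{9}$$

The function $\min(V,R)-R$ is Lipschitz with compact support. Its mollifications converge uniformly, and their gradients converge boundedly and almost everywhere. As the $\rho_s$ are densities, (2) passes to the limit:

$$\int_0^t\big\langle1_{V(x)<R}\,\nabla V(x)^\top v(x,y)\big\rangle_{\rho_s}ds=\mathbb E_{\rho_0}\min(V,R)-\mathbb E_{\rho_t}\min(V,R).$$

The right side is at most $\mathbb E_{\rho_0}V$, and it is zero at equilibrium. By (9) and the boundedness of $k$, monotone convergence applies as $R\to\infty$ after adding $C'1_{V(x)<R}$ to the integrand. This proves the two facts stated at the start of Appendix A.

At equilibrium, or when $\mathbb E_{\rho_0}V<\infty$, (9) also yields $\int_0^t\langle\|x\|^2\rangle_{\rho_s}ds<\infty$. All the kernel integrals in Appendix A therefore converge absolutely for almost every time, and are integrable in time.

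## C Discussion on the Printed Constants

Nothing in this section is used to prove Theorem 3.2 or Proposition 3.3.

*Proof of Proposition 3.1.* Fix $\sigma$ and $m_d$. Take $d=1$, $f_i(x)=cx^2/2$ for every $i$, and $\alpha=2c\sigma^2$. Then $g^*(x)=cx$, $c_1=c_2=L=c$ and $\beta=2c$. All the hypotheses of [6] hold, and $\Gamma_0=\frac92r^2$ does not depend on $c$.

Let $\rho^*=a\,K*K$, where $a$ normalizes the mass, and put $J(z)=zK(z)$. Writing $x=z+(x-z)$ inside the convolution gives $x\rho^*(x)=2a\,(J*K)(x)$. Hence

$$\phi_{\rho^*}=K*(g^*\rho^*)-\beta\,J*\rho^*=a(2c-\beta)\,J*K*K=0.$$

The same density $\rho^*$ is therefore an equilibrium for every $c>0$. Since it is even,

$$B_{\rho^*}=2c^2\int_0^\infty\!\!\int_0^\infty xy\,[K(x-y)-K(x+y)]\,\rho^*(x)\rho^*(y)\,dx\,dy.$$

The integrand is nonnegative, and it is positive for small $x,y>0$. Thus $B_{\rho^*}>\Gamma_0Z_{\rho^*}$ for large $c$, contradicting Claim 1. For such $c$ and large $t$, the constant solution $\rho^*$ contradicts Claim 2. $\square$

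**What the Original Argument Gives** Put $G=\|g^*\|^2$. In the normalization of Assumption 1, the estimates of [6, Lemma A.1] are $g^{*\top}\nabla G\ge2c_1G$ and $\|\nabla G\|\le2c_2\|g^*\|$. Since $\|v(x,y)-g^*(x)\|\le(L+\beta)r$ on the support of $k$, they yield

$$\nabla G(x)^\top v(x,y)\ge c_1G(x)-\frac{c_2^2}{c_1}(L+\beta)^2r^2.$$

Integrating and dividing by $c_1$ gives (3). Display (12) of [6] omits $c_2^2$. The division that follows it loses a factor $2$ and is not applied to the initial term.

The assumption in [6] nominally allows $c_2=\infty$, in which case that gradient estimate and the corrected bound are both vacuous. A different repair, with $L$ in place of $c_2$ in (3), follows from the same calculation because $\|\nabla G\|\le2L\|g^*\|$. That variant is not stated in [6]. Theorem 3.2 implies it whenever $c_2\le L^2/c_1$, and we do not claim a simpler proof of it in general.
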